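# Optimal first-order upper and lower estimates for the Clarke subdifferential of an infimal value function of min-max type

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note sharpens Boţ's upper estimate for the Clarke subdifferential of a min-max function, under the same hypotheses: continuously differentiable data and Condition C\*. We replace it by a two-sided estimate. In particular, every extreme Clarke subgradient comes from a multiplier with at most $m+1$ nonzero entries, where $m$ is the number of minimization variables. Both sides are optimal among the estimates that use only the active gradients at the minimizers. As a consequence, we characterize when these gradients force equality in Boţ's inclusion. If no minimizer is sharp, we determine all Clarke subdifferentials compatible with them.

**Key Words.** infimal value function, min-max function, Clarke subdifferential, sparse multipliers

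**AMS subject classification.** 49J52, 90C31, 90C47

## 1 Motivation and preliminary results

Let $n,m\ge1$ and let $g=(g_0,\dots,g_s):\mathbb R^n\times\mathbb R^m\to\mathbb R^{s+1}$ be continuously differentiable, with gradients $Dg_k=(D_xg_k,D_yg_k)$. As in [3, 6], put

$$\sigma(x,y):=\max_{0\le k\le s}g_k(x,y),\qquad \varphi(x):=\inf_{y\in\mathbb R^m}\sigma(x,y),$$

$$M(x):=\{y:\sigma(x,y)=\varphi(x)\},\qquad K(x,y):=\{k:g_k(x,y)=\sigma(x,y)\}.$$

The set $\Lambda(x,y)$ of *multipliers* consists of the vectors $\mu\in\mathbb R_+^{s+1}$ supported in $K(x,y)$ with $\sum_k\mu_k=1$ and $\sum_k\mu_kD_yg_k(x,y)=0$. It gives rise to the sets

$$V(x,y):=\Big\{\sum_k\mu_kD_xg_k(x,y):\mu\in\Lambda(x,y)\Big\},\qquad V(x):=\bigcup_{y\in M(x)}V(x,y).$$

**Condition C\*.** *For each $x$, every minimizing sequence of $\sigma(x,\cdot)$ has a convergent subsequence, and the mapping $M$ is locally bounded.*

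Dorsch, Jongen and Shikhman [6] estimated the Clarke subdifferential $\partial^C\varphi$ under a stronger compactness assumption. The following form of their result is due to Boţ [3, Theorem 4].

**Theorem 1** *Under Condition C\*, every $\bar x\in\mathbb R^n$ satisfies*

$$\partial^C\varphi(\bar x)\subseteq\operatorname{conv}V(\bar x).\tag{1}$$

Both papers ask when (1) is an equality. In [3] equality is proved for jointly convex data, and for $s=0$ under a selection hypothesis. For nonlinear programs it is classical under the linear independence constraint qualification [7].

The estimate (1) was extended to Banach spaces in [4]. For definable programs satisfying a qualification condition, the multipliers yield a conservative field, and hence the gradient of the value function almost everywhere [2]. Smaller upper estimates were obtained from higher derivatives by Rockafellar [10] and Gollan [8], and for directional subdifferentials by Bai and Ye [1] (see also [9]).

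We keep the hypotheses of Theorem 1 and ask how much the active gradients, from which $V(\bar x)$ is built, say about $\partial^C\varphi(\bar x)$. From them we construct subsets $R(u)\subseteq V(\bar x)$, indexed by the unit vectors $u$. In Section 2 we prove that these sets cover the extreme points of $\partial^C\varphi(\bar x)$ and that each of them meets $\partial^C\varphi(\bar x)$. Section 3 contains the converse statements, and Section 4 applies them to the question of equality.

The separate treatment of minimizers with a nonzero critical direction, and the directional restriction on the multipliers at the other minimizers, are close to ideas in [1]. To our knowledge, the bound on the support of the multipliers, the lower estimate in terms of $R(u)$ and the converse statements are new.

From now on Condition C\* is assumed and $\bar x$ is fixed. Then $\varphi$ is finite and locally Lipschitzian, $M$ has nonempty compact values and a closed graph, and $V(\bar x)$ is compact (cf. [3]). The mapping $\Lambda$ has a closed graph, and $\Lambda(x,y)\ne\emptyset$ for $y\in M(x)$.

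Recall from [5] that $\partial^C\varphi$ has a closed graph and that $\partial^C\varphi(\bar x)$ is the compact convex set with support function

$$\varphi^\circ(\bar x;d):=\limsup_{x\to\bar x,\ t\downarrow0}\frac{\varphi(x+td)-\varphi(x)}t.$$

We also need the gradient formula [5, Theorem 2.5.1].

**Theorem 2** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitzian, and let $\Omega$ be a set of full measure at whose points $f$ is differentiable. Then $\partial^Cf(\bar x)$ is the convex hull of all limits of sequences $Df(x_j)$ with $x_j\in\Omega$ and $x_j\to\bar x$.*

For $y\in M(\bar x)$ and $u\in\mathbb R^n$, linear programming duality gives

$$h_y(u):=\max_{v\in V(\bar x,y)}v^Tu=\min_{\zeta\in\mathbb R^m}\ \max_{k\in K(\bar x,y)}Dg_k(\bar x,y)^T(u,\zeta).\tag{2}$$

The function

$$\psi(u):=\inf_{y\in M(\bar x)}h_y(u)$$

is Lipschitzian and positively homogeneous. From $\varphi(\bar x+tu)\le\sigma(\bar x+tu,y+t\zeta)$ and (2) one obtains the well-known bound (cf. [7])

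$$\limsup_{t\downarrow0}\frac{\varphi(\bar x+tu)-\varphi(\bar x)}t\le\psi(u).\tag{3}$$

A minimizer $y\in M(\bar x)$ is called *flat* if some $z\ne0$ satisfies $D_yg_k(\bar x,y)^Tz\le0$ for all $k\in K(\bar x,y)$. Otherwise it is called *sharp*. Sharp minimizers can exist only when $s\ge m$.

If $y$ is sharp, there is $\alpha>0$ with $\sigma(\bar x,y')\ge\varphi(\bar x)+\alpha\|y'-y\|$ for $y'$ near $y$. Thus sharp minimizers are isolated in $M(\bar x)$, and there are at most countably many of them. Since $\sigma$ and $\varphi$ are locally Lipschitzian, a sharp $y$ also satisfies

$$y_j\in M(x_j),\ (x_j,y_j)\to(\bar x,y)\quad\Longrightarrow\quad\|y_j-y\|=O(\|x_j-\bar x\|).\tag{4}$$

## 2 The main result

For $y\in M(\bar x)$ let

$$W(y):=\Big\{\sum_k\mu_kD_xg_k(\bar x,y):\mu\in\Lambda(\bar x,y)\text{ has at most }m+1\text{ nonzero entries}\Big\}.$$

For $u$ in the unit sphere $\mathbb S$ of $\mathbb R^n$ define

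$$R(u):=\bigcup_{y\text{ flat}}\{v\in W(y):v^Tu\le\psi(u)\}\ \cup\bigcup_{y\text{ sharp}}\{v\in W(y):v^Tu=h_y(u)=\psi(u)\},$$

and set $R:=\bigcup_{u\in\mathbb S}R(u)\subseteq V(\bar x)$.

The mapping $W$ has a compact graph, and a sequence in $M(\bar x)$ converging to a sharp minimizer is eventually constant. It follows that $R$ and all the sets $R(u)$ are compact.

**Theorem 3** *Under Condition C\*, the set $Q=\partial^C\varphi(\bar x)$ has the following properties:*

- (U) *every extreme point of $Q$ belongs to $R(u)$ for some $u\in\mathbb S$;*
- (L) *$Q\cap R(u)\ne\emptyset$ for every $u\in\mathbb S$.*

*In particular,*

$$\partial^C\varphi(\bar x)=\operatorname{conv}\big(\partial^C\varphi(\bar x)\cap R\big)\subseteq\operatorname{conv}R\subseteq\operatorname{conv}V(\bar x),\tag{5}$$

*and for all $d\in\mathbb R^n$*

$$\sup_{u\in\mathbb S}\ \min_{v\in R(u)}v^Td\ \le\ \varphi^\circ(\bar x;d)\ \le\ \max_{v\in R}v^Td.\tag{6}$$

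**Proof.** For an index set $J$ with $m+2$ elements, consider the points $(x,y)$ at which the functions $g_k$, $k\in J$, have equal values and affinely independent gradients $Dg_k(x,y)$. These points form a $C^1$-submanifold of dimension $(n+m)-(m+1)=n-1$, possibly empty. Its projection to $\mathbb R^n$ is therefore a null set. Remove from $\mathbb R^n$ all these projections, the point $\bar x$ and the points where $\varphi$ is not differentiable. The remaining set $\Omega$ has full measure.

Let $x\in\Omega$ and $y\in M(x)$. The inequality $\varphi(x+tu)\le\sigma(x+tu,y+t\zeta)$ is an equality at $t=0$, so

$$D\varphi(x)^Tu\le\max_{k\in K(x,y)}Dg_k(x,y)^T(u,\zeta)\qquad\text{for all }(u,\zeta).$$

By separation, $(D\varphi(x),0)\in\operatorname{conv}\{Dg_k(x,y):k\in K(x,y)\}$. As $x\in\Omega$, this polytope has dimension at most $m$. Carathéodory's theorem yields $\mu\in\Lambda(x,y)$ with at most $m+1$ nonzero entries and $D\varphi(x)=\sum_k\mu_kD_xg_k(x,y)$.

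Next we prove the following claim.

*If $x_j=\bar x+t_ju_j\in\Omega$ with $0<t_j\to0$, $\mathbb S\ni u_j\to u$ and $D\varphi(x_j)\to v$, then $v\in W(y)$ for some flat $y$, or $v\in R(u)$.*

Choose $y_j\in M(x_j)$ and multipliers $\mu^j$ as above. Along a subsequence, $y_j\to y\in M(\bar x)$ and $\mu^j\to\mu\in\Lambda(\bar x,y)$. The multiplier $\mu$ shows that $v\in W(y)$.

Suppose that $y$ is sharp. By (4) we may assume that $(y_j-y)/t_j\to\zeta$. If $\mu_k>0$, then $g_k(x_j,y_j)=\varphi(x_j)$ for large $j$, and hence

$$\tau:=\lim_{j\to\infty}\frac{\varphi(x_j)-\varphi(\bar x)}{t_j}=Dg_k(\bar x,y)^T(u,\zeta).$$

Averaging with the weights $\mu_k$ gives $\tau=v^Tu$. For every $k\in K(\bar x,y)$, the inequality $g_k(x_j,y_j)\le\varphi(x_j)$ gives $Dg_k(\bar x,y)^T(u,\zeta)\le\tau$. By (2), (3) and the Lipschitz continuity of $\varphi$,

$$h_y(u)\le\tau\le\psi(u)\le h_y(u).$$

Thus $v\in R(u)$, and the claim is proved.

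To prove (L), fix $u\in\mathbb S$. By Fubini's theorem in polar coordinates there are unit vectors $u_j\to u$ such that $\bar x+tu_j\in\Omega$ for almost all $t>0$. Integrating $D\varphi$ along these rays and using (3), we find $t_j\in(0,1/j)$ with

$$x_j:=\bar x+t_ju_j\in\Omega,\qquad D\varphi(x_j)^Tu_j\le\psi(u_j)+1/j.$$

A cluster point $v$ of $D\varphi(x_j)$ lies in $Q$ and satisfies $v^Tu\le\psi(u)$. In both alternatives of the claim, it follows that $v\in R(u)$.

To prove (U), let $v$ be an extreme point of $Q$. By Theorem 2 it is a limit of the kind considered in the claim. So we may assume that $v\in W(y)$ with $y$ flat. As $v$ is a boundary point of $Q$, there is $u\in\mathbb S$ with $v^Tu=\min_{a\in Q}a^Tu$. By (L) this minimum is at most $\psi(u)$, whence $v\in R(u)$.

Finally, $Q$ is the convex hull of its extreme points, so (5) and (6) follow. ■

**Remark 1** It is classical that *some* multiplier has at most $m+1$ nonzero entries. For a multiplier that must reproduce a given subgradient, a direct use of Carathéodory's theorem gives only $n+m+1$.

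The bound $m+1$ fails for the Mordukhovich subgradients, through which Theorem 1 is proved in [3]. Take $n=s+1>m+1$ and $g_k(x,y)=x_{k+1}+\|y\|^2$. Then $\varphi(x)=\max_ix_i$, and its subgradient $(1/n,\dots,1/n)$ at $0$ needs all $n$ entries.

**Remark 2** The last inclusion in (5) can be strict. Let $n=m=1$, $\bar x=0$ and

$$g_0=y(y-1)+2xy,\qquad g_1=y(y-1)-2xy,\qquad g_2=-y(y-1).$$

Condition C\* holds, and the two minimizers $0$ and $1$ are sharp, with $V(0,0)=\{0\}$ and $V(0,1)=[-1,1]$. So $\psi=0$ and $R=\{0\}$. Theorem 1 gives the bound $[-1,1]$, whereas Theorem 3 gives $\partial^C\varphi(0)=\{0\}$.

## 3 The optimality of the estimates

The *profile* of a minimizer $y\in M(\bar x)$ is the indexed family $(Dg_k(\bar x,y))_{k\in K(\bar x,y)}$. Let $\tilde g$ be continuously differentiable data with the same $n,m,s$ and with value function $\tilde\varphi$. We call $\tilde g$ *equivalent* to $g$ if it fulfills Condition C\*, $\tilde\varphi(\bar x)=\varphi(\bar x)$, and its minimizers at $\bar x$ have the same set of profiles as those of $g$. The positions and the number of the minimizers are not prescribed. Equivalent data have the same $V(\bar x)$, $\psi$ and $R(u)$.

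In the two lemmas and in the proofs of this section we normalize $\bar x=0$ and $\varphi(0)=0$. We write $K(y):=K(0,y)$ and $\mathbf 1:=(1,\dots,1)$.

Fix a smooth function $\chi:\mathbb R^{n+m}\to[0,1]$ that is supported in the open unit ball and equals $1$ on the ball of radius $1/2$. For a closed ball $B$ of radius $r\le1$, let $\chi_B$ be its translated and rescaled version. To *glue* a map $P$ into $f$ on $B$ means to replace $f$ by $(1-\chi_B)f+\chi_BP$. If $\|P-f\|\le\varepsilon r$ and $\|DP-Df\|\le\varepsilon$ on $B$, this change has $C^1$-norm $O(\varepsilon)$, uniformly in $B$.

The first lemma creates free space around countably many prescribed profiles.

**Lemma 4** *Let $y_1,y_2,\ldots\in M(0)$. There are data $f$ equivalent to $g$, with set of minimizers $N$ at $0$, such that the profile of each $y_l$ occurs at an isolated point of $N$, and*

$$\mu^Tf(x,y)\ge\Big(\sum_k\mu_kD_xf_k(0,p)\Big)^Tx+\|x\|^2+\|y-p\|^2\tag{7}$$

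*for all $(x,y)$, all $p\in N$ nearest to $y$ and all multipliers $\mu$ of $f$ at $(0,p)$.*

**Proof.** Choose $\rho_l\downarrow0$ such that $\|Dg(0,y')-Dg(0,y)\|\le2^{-l}$ whenever $y\in M(0)$ and $\|y'-y\|\le\rho_l$. A *cell of level $l$* is a compact set $F\subseteq M(0)$ with a *center* $c\in F$ such that $\|y-c\|\le\rho_l$ and $K(y)\subseteq K(c)$ for all $y\in F$.

Each compact subset of $M(0)$ is a finite union of cells of any given level with distinct centers, and any one of its points can be included among the centers. Write $M(0)$ in this way as a union of cells of level $1$. Recursively, write every cell of level $l$ as a union of cells of level $l+1$, called its children. Arrange that $y_l$ is the center of a cell of level $l$.

Call $p\in\mathbb R^m$ a *copy* of $c\in M(0)$ for a map $f$ if $Df(0,p)=Dg(0,c)$, $f_k(0,p)=0$ for $k\in K(c)$, and $f_k(0,p)<0$ for $k\notin K(c)$. Suppose that $p$ is a copy of the center $c$ of a cell $F$ of level $l$, and that $f$ is affine near $(0,p)$. For $c'\in F\setminus\{c\}$ and small $\lambda>0$ put $p':=p+\lambda(c'-c)$. Let $P$ be the affine map with

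$$DP=Dg(0,c'),\qquad P(0,p')=f(0,p)+\lambda\big(g(0,c')-g(0,c)\big).$$

Then $\|P(0,p')-f(0,p')\|\le2^{-l}\|p'-p\|$. So gluing $P$ into $f$ on the ball with center $(0,p')$ and radius $\|p'-p\|/2$ is a change of $C^1$-norm $O(2^{-l})$. For $k\in K(c)$ we have $P_k(0,p')=\lambda g_k(0,c')$. For the other indices we take $\lambda$ so small that

$$P_k(0,p')\le(1-2^{-l})f_k(0,p)<0.\tag{8}$$

As $K(c')\subseteq K(c)$, the point $p'$ becomes a copy of $c'$. By using values of $\lambda$ of very different sizes, we can perform finitely many such steps on disjoint balls that are arbitrarily close to $(0,p)$ and do not contain it.

We now construct maps $f^l$. To each cell of level $l$ we assign a copy $p$ of its center, and a closed ball around $(0,p)$ of radius at most $2^{-l}$ on which $f^l$ is affine. The balls of one level will be disjoint, and the ball of a child will lie in that of its parent.

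For $l=1$, take a $C^1$ map that agrees on disjoint balls with translates of the tangent maps of $g$ at the centers. To pass from $l$ to $l+1$, let a child with the same center as its parent keep the parent's copy, with a smaller ball. Create copies for the other children by the step above, and assign to them small balls on which the new map is affine. Whenever a copy is created, also at level $1$, create a second, *spare* copy of the same point. It is kept outside the assigned balls of that level, and hence of all later levels.

The maps $f^l$ converge, together with their derivatives, to a $C^1$ map $f$. No step alters the value or the derivative at an earlier copy. Let $N$ be the closure of the set of all copies created. It is compact, and the spare copies are isolated in it. Each $y_l$ has a spare copy.

Consider an infinite chain of successive children, with centers $c_l$ and assigned copies $p_l\to p$. The cells intersect in a single point $y$, and $c_l\to y$. Since $K(y)\subseteq K(c_l)$, it follows that $K(c_l)=K(y)$ for large $l$. By continuity, (8) and $\prod_l(1-2^{-l})>0$, the point $p$ is a copy of $y$.

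Every $y\in M(0)$ arises from such a chain. Every $p\in N$ other than the created copies also arises from one, because only finitely many created copies lie outside the balls of a given level. Hence $\max_kf_k(0,\cdot)=0$ on $N$, and the profiles of $f$ on $N$ are exactly those of $g$ on $M(0)$.

It remains to achieve (7). Let $\delta$ be the distance function to $E:=\{0\}\times N$. By [11, Chapter VI, Theorem 2] there is a function $\Delta$ with $\delta\le\Delta\le\mathrm{const}\cdot\delta$ that is smooth and has a bounded gradient outside $E$. Put

$$\eta(t):=t+\max\{\|Df_k(e')-Df_k(e)\|:0\le k\le s,\ e\in E,\ \|e'-e\|\le t\},\qquad\omega:=\int_0^{2\Delta}\eta(t)\,dt.$$

Then $\omega$ is of class $C^1$, it vanishes on $E$ together with its gradient, and $\omega\ge\delta\,\eta(\delta)$. By the mean value theorem, (7) holds after $f$ is replaced by $f+\omega\mathbf 1$. In particular,

$$\max_kf_k(x,y)\ge\psi(x)+\|x\|^2+\operatorname{dist}(y,N)^2.\tag{9}$$

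So $N$ is the set of minimizers at $0$, and Condition C\* holds. ■

The second lemma uses the free space to insert new branches of minimizers. Here the bound $m+1$ is exactly what the construction requires.

**Lemma 5** *Let $S\subseteq W_0:=\bigcup_{y\text{ flat}}W(y)$, and let $M_1\subseteq M_2\subseteq\cdots$ be finite sets of sharp minimizers, with union $M_\infty$. There exist data $\tilde g$ equivalent to $g$, numbers $t_1>t_2>\cdots\to0$ and a function $w$ with the following properties.*

(i) *If $S=\emptyset$, then $w\equiv+\infty$. Otherwise $w$ is Lipschitzian, $w(0)=0$, $\partial^Cw(0)\subseteq\operatorname{cl}\operatorname{conv}S$, and*
$$w(x)\le\inf_{a\in S}a^Tx-2^{-i}\|x\|\qquad\text{for }t_{i+1}\le\|x\|\le t_i.$$

(ii) *$\tilde\varphi(x)\le w(x)$ for $\|x\|\le t_1$, and $\tilde\varphi(x)\le h_y(x)$ for $y\in M_i$ and $\|x\|\le t_i$.*

(iii) *$\tilde\varphi(x)\ge\min\{w(x),\ \inf_{y\in M_\infty}h_y(x),\ \psi(x)+\|x\|^2\}$ for all $x$.*

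**Proof.** Put $\varepsilon_i:=2^{-i}$, and choose finite sets $S_i\subseteq S$ such that each point of $S$ is within $\varepsilon_i$ of $S_i$. For each $a\in\bigcup_iS_i$ select a flat $y$ with $a\in W(y)$. Apply Lemma 4 to a sequence containing these minimizers and those in $M_\infty$.

For $i=1,2,\dots$ we choose finitely many closed balls of *generation $i$*, as described below. Each ball is attached to an isolated point $p$ of $N$, and $A$ denotes the affine tangent map of $f$ at $(0,p)$. Its radius $r\le1$ is taken so small that:

- the ball misses all balls chosen before;
- $p$ is the only nearest point of $N$ to $y$, for all $(x,y)$ in the ball;
- $\|f-A\|\le\varepsilon_ir$ and $\|Df-DA\|\le\varepsilon_i$ on the ball.

*Balls for sharp minimizers.* For each $y\in M_i$ whose profile has not yet been treated, take $p$ with that profile. Glue $A$ into $f$ on a ball centered at $(0,p)$. By (7), the new maximum function is at least $h_y(x)$ on this ball. For small $x$ it attains this value, because by sharpness the minimizing $\zeta$ in (2) is $O(\|x\|)$. At the points $(0,y')$ of the ball with $y'\ne p$ it is positive. This follows from (7) where $\chi_B<1$, and from sharpness where $\chi_B=1$.

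*Balls for $a\in S_i$.* Take $p$ with the profile selected for $a$, and a multiplier $\mu$ at $(0,p)$ that generates $a$ and whose support $J$ has at most $m+1$ elements. Write $b_k:=D_yf_k(0,p)$. Choose a unit vector $z$ with $b_k^Tz\le0$ for all active $k$. Since $\sum_k\mu_kb_k=0$, we have $b_k^Tz=0$ for $k\in J$. The ball has radius $r$ and center $(0,p')$, where $p':=p+2rz$. For small $r$ we have $A_k(0,p')\le0$ for all $k$, with equality for $k\in J$.

As $|J|\le m+1$, there are affinely independent vectors $e_k\in\mathbb R^m$, $k\in J$, with $\sum_k\mu_ke_k=0$ and $\|e_k\|\le1$. The vectors $b_k+\tau e_k$ are affinely independent for all but finitely many $\tau$. Fix such a $\tau\in(0,\varepsilon_i)$ and put

$$P_k(x,y):=A_k(x,y)+\tau e_k^T(y-p')\quad(k\in J),\qquad P_k:=A_k-\varepsilon_ir\quad(k\notin J).$$

Then $\mu^TP(x,y)=a^Tx$ for all $(x,y)$. By affine independence there is a linear map $L$ such that the numbers $P_k(x,p'+Lx)$, $k\in J$, coincide. Their common value must be $a^Tx$. Consequently, for all small $x$,

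$$\max_kP_k(x,p'+Lx)=a^Tx\quad\text{and}\quad\chi_B(x,p'+Lx)=1.\tag{10}$$

*Choice of the scales.* Choose $t_i$ strictly decreasing to $0$ and smaller than the radii of generation $i$. Take $t_i$ so small that the above assertions about small $x$ hold in generation $i$ for $\|x\|\le2t_i$.

Next choose $\delta_i\in(0,\varepsilon_it_{i+1}]$ smaller than the squares of these radii. Choose $C^1$ functions $\theta_i\ge0$ on $\mathbb R^n$ that vanish near $0$ and for $\|x\|\ge2t_i$, and satisfy

$$\sup\|D\theta_i\|=O(\varepsilon_i),\qquad\theta_i(x)\ge3\varepsilon_i\|x\|\quad\text{for }t_{i+1}\le\|x\|\le t_i.$$

On the ball belonging to $a\in S_i$, glue $P+(\delta_i-\theta_i(x))\mathbf 1$ into $f$. By (7), $\mu^Tf\ge a^Tx+r^2$ on this ball. So the new maximum function is bounded below there by

$$w_{i,a}(x):=a^Tx+\delta_i-\theta_i(x).$$

By (10), it attains this bound when $\|x\|\le2t_i$. Note that $w_{i,a}(0)>0$.

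*Conclusion.* The changes of generation $i$ have disjoint supports and $C^1$-norm $O(\varepsilon_i)$. They vanish to first order on $\{0\}\times N$ and take place in a fixed bounded set. Making all of them yields $C^1$ data $\tilde g$ that fulfill Condition C\* and have the minimizers $N$ at $0$, with unchanged profiles.

Define $w:=\inf\{w_{i,a}:i\ge1,\ a\in S_i\}$. The lower bounds on the balls, together with (9) outside them, give (iii). The second assertion of (ii) has already been shown.

Let $S\ne\emptyset$. The functions $w_{i,a}$ have a common Lipschitz constant, and $w(0)=\inf_i\delta_i=0$. The inequality in (i) follows from the choice of $S_i$, $\delta_i$ and $\theta_i$. It shows that for $0<\|x\|\le t_1$ the infimum defining $w(x)$ is attained at one of the finitely many pairs $(i,a)$ with $\theta_i(x)>0$. For this pair $\|x\|<2t_i$, which proves $\tilde\varphi(x)\le w(x)$.

If $w$ is differentiable at such a point $x$, then $Dw(x)=a-D\theta_i(x)$. Each $\theta_i$ vanishes near $0$, so $i\to\infty$ as $x\to0$. Theorem 2 now gives $\partial^Cw(0)\subseteq\operatorname{cl}\operatorname{conv}S$. ■

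We can now prove the converse statements to Theorem 3.

**Theorem 6** *Under Condition C\* the following statements hold.*

(a) *Every $v\in R$ belongs to $\partial^C\tilde\varphi(\bar x)$ for some data equivalent to $g$. Thus $\operatorname{conv}R$ is the smallest convex set containing all these subdifferentials.*

(b) *A closed convex set $Q$ contains $\partial^C\tilde\varphi(\bar x)$ for some data equivalent to $g$ if and only if it satisfies* (L).

(c) *If no minimizer is sharp, then the sets $\partial^C\tilde\varphi(\bar x)$ arising from data equivalent to $g$ are exactly the compact convex sets satisfying* (U) *and* (L).

*In particular, for every $d$, each of the two bounds in (6) is attained by data equivalent to $g$.*

**Proof.** The data from Lemma 5 satisfy $\tilde\varphi(x)\le a^Tx$ near $0$ for all $a\in S$. Hence

$$\tilde\varphi^\circ(0;d)\ge\limsup_{t\downarrow0}\frac{\tilde\varphi(0)-\tilde\varphi(-td)}t\ge a^Td$$

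for all $d$, that is,

$$S\subseteq\partial^C\tilde\varphi(0).\tag{11}$$

(a) If $v\in W_0$, take $S=\{v\}$ and $M_i=\emptyset$, and use (11).

Otherwise there are a sharp $y$ and $u\in\mathbb S$ with $v\in W(y)$ and $v^Tu=h_y(u)=\psi(u)$. Take $S=\emptyset$ and $M_i=\{y\}$. For $0<t<t_1$ we have $h_y<\psi+\|\cdot\|^2$ near $tu$, so $\tilde\varphi=h_y$ there by (ii) and (iii). As $v$ is a subgradient of the convex function $h_y$ at $tu$, it belongs to $\partial^C\tilde\varphi(tu)$. Now let $t\downarrow0$.

(b) Necessity follows from Theorem 3. For sufficiency, put $S:=Q\cap W_0$. Let $M_i$ be the set of sharp $y$ for which $Q\cap W(y)$ contains a point at distance greater than $2^{-i}$ from $S$, the distance to the empty set being $+\infty$.

Each $M_i$ is finite. Otherwise distinct points of $M_i$ would converge to a minimizer, which is not isolated and hence flat. The corresponding points of $Q\cap W(y)$ would then have a cluster point in $S$, a contradiction.

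Apply Lemma 5. For $t_{i+1}\le\|x\|\le t_i$ choose $v\in Q\cap R(x/\|x\|)$, and let $y$ be a minimizer that provides $v$ in the definition of $R(x/\|x\|)$. If $y\in M_i$, then $\tilde\varphi(x)\le h_y(x)=\psi(x)$. If $y\notin M_i$, then $\operatorname{dist}(v,S)\le2^{-i}$, and (i) and (ii) give

$$\tilde\varphi(x)\le w(x)\le v^Tx\le\psi(x).$$

Together with (ii) and (iii), this proves that $\tilde\varphi=\min\{w,\psi\}$ for $\|x\|\le t_1$.

For almost every $x$ with $0<\|x\|<t_1$, the function $\tilde\varphi$, the countably many $h_y$ with $y$ sharp and, if it is finite, $w$ are all differentiable at $x$. Consider such a point, with $v$ and $y$ as above.

If $\tilde\varphi(x)=w(x)$, then $D\tilde\varphi(x)=Dw(x)$. Otherwise

$$v^Tx\le\psi(x)<w(x)\le\inf_{a\in S}a^Tx.$$

Then $v\notin S$, so $y$ is sharp. The function $h_y$ touches $\tilde\varphi$ from above at $x$, and therefore $D\tilde\varphi(x)=Dh_y(x)=v\in Q$. By Theorem 2 and (i), it follows that $\partial^C\tilde\varphi(0)\subseteq Q$.

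(c) Necessity again follows from Theorem 3. If no minimizer is sharp, then (U) puts the extreme points of $Q$ into $S=Q\cap W_0$. By (11), the data constructed in (b) satisfy $\partial^C\tilde\varphi(0)=Q$.

For the last assertion, apply (a) to a maximizer of $v^Td$ over $R$. Then apply (b) to $Q=\{v:v^Td\le\ell\}$, where $\ell$ is the left-hand side of (6). ■

## 4 The equality case

The two preceding sections give the weakest condition on the profiles that guarantees equality in (1). No restriction is placed on the number or the type of the minimizers.

**Theorem 7** *Under Condition C\* the following statements are equivalent:*

(i) *$\partial^C\tilde\varphi(\bar x)=\operatorname{conv}V(\bar x)$ for all data equivalent to $g$, including $g$ itself;*

(ii) *every neighborhood of every extreme point of $\operatorname{conv}V(\bar x)$ contains one of the sets $R(u)$, $u\in\mathbb S$.*

**Proof.** Assume (ii). By (L), the closed set $\partial^C\tilde\varphi(\bar x)$ contains all extreme points of $\operatorname{conv}V(\bar x)$. In view of (5), this gives (i).

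Conversely, suppose that an open neighborhood $O$ of an extreme point $v$ contains no $R(u)$. Then $Q:=\operatorname{conv}(V(\bar x)\setminus O)$ is compact and satisfies (L). Since $v$ is extreme, $v\notin Q$. By Theorem 6(b), statement (i) fails. ■

**Remark 3** Condition (ii) holds when all the sets $V(\bar x,y)$ are singletons. Indeed, then $\psi(u)=\min_{v\in V(\bar x)}v^Tu$. So $R(u)=\{v\}$ whenever $-u$ exposes the point $v$ of $\operatorname{conv}V(\bar x)$, and the exposed points are dense among the extreme points. This recovers the classical equality for unique multipliers and covers the case $s=0$ treated in [3, Theorem 5].

For particular data, equality may hold without (ii), as it does for jointly convex data by [3, Theorem 6]. Theorem 7 shows that such a result has to use more than the profiles.

For a single minimizer the description is complete in all cases.

**Corollary 8** *Let Condition C\* hold and let $M(\bar x)=\{y\}$. If $y$ is sharp, then $\partial^C\varphi(\bar x)=V(\bar x)$. If $y$ is flat, then the Clarke subdifferentials at $\bar x$ arising from data equivalent to $g$ are exactly the convex hulls of the nonempty compact subsets of $W(y)$.*

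**Proof.** If $y$ is sharp, then $\psi=h_y$, and the nonempty set $R(u)$ lies in the face of the polytope $V(\bar x)$ exposed by $u$. Every vertex is exposed, so Theorem 7 applies. If $y$ is flat, then $R(u)=W(y)$ for all $u$, and Theorem 6(c) applies. ■

As an illustration, let $n=s=2$ and $M(\bar x)=\{y\}$. Suppose that all three functions are active at $(\bar x,y)$, that all $D_yg_k(\bar x,y)$ vanish, and that $V(\bar x)$ is a nondegenerate triangle.

For $m\ge2$, every nonempty compact convex subset of the triangle is the Clarke subdifferential for some equivalent data. For $m=1$, only the convex hulls of nonempty closed subsets of its boundary occur. In that case $\partial^C\varphi(\bar x)$ is a polytope with at most six vertices and cannot be a single interior point of the triangle, although (1) reads the same in both cases.

## References

[1] K. Bai, J.J. Ye, *Directional subdifferential of the value function*, arXiv:2211.12597, 2022

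[2] J. Bolte, E. Pauwels, C. Traoré, *The adjoint state method for parametric definable optimization without smoothness or uniqueness*, arXiv:2603.26503, 2026

[3] R.I. Boţ, *An upper estimate for the Clarke subdifferential of an infimal value function proved via the Mordukhovich subdifferential*, Nonlinear Analysis 75, 1141-1146, 2012

[4] G. Bouza, E. Quintana, C. Tammer, *On Clarke's subdifferential of marginal functions*, arXiv:2107.12756, 2021

[5] F.H. Clarke, *Optimization and Nonsm
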